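# Acceptance probability and target dimension of incremental orthogonal component analysis on elliptical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental orthogonal component analysis (IOCA) uses an adaptive threshold to choose the dimension of its feature subspace. Its known bound on the probability of accepting a new component requires isotropic data. In this paper, we treat independent inputs from any centered elliptical distribution with a positive definite shape matrix, with no condition on its spectrum or on moments. With high probability, the acceptance probability never exceeds the exact isotropic tail at an explicitly shifted threshold. For the default threshold and $N\ge 2d$ inputs in dimension $d$, we determine the worst-case target dimension over this class to within $O(\sqrt d)$ as $d\to\infty$. The uniform distribution on the sphere attains it. When $\log N=o(d)$, it equals $\frac{\sqrt5-1}{2}d+(0.4345\ldots+o(1))\sqrt{d\log(N/\sqrt d)}$.

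**Keywords:** Dimensionality reduction; Orthogonal component; Target dimension; Elliptical distribution; Online learning

## 1. Introduction

A method that reduces the dimension of a data stream must decide how many directions to keep before it has seen all the data. Keeping too few loses information, and keeping too many gives no compression. When the method makes this decision automatically, we need to know how large its feature subspace can grow.

Zhu, Xu, Shen, and Zhao (2017) proposed IOCA for this task. It runs the Gram–Schmidt (GS) process on the stream and keeps a residual only if its length reaches an adaptive threshold. Their main result, Theorem 4.1 of that paper, concerns independent and identically distributed (i.i.d.) rotation-invariant inputs in $\mathbb R^d$. If $k$ components have been learned, the threshold function has value $\sqrt\alpha$, and $k\ge(1-\alpha)d$, then

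$$\Pr[\text{the next input is accepted}]\le\exp\Big(-\frac{(k-d+\alpha d)^2}{4k}\Big).\tag{1}$$

For the default threshold, this places the compression ratio near the golden ratio $\varphi=(\sqrt5-1)/2$. They also suggested that uniformly distributed data may be the hardest case.

However, dimensionality reduction is mainly useful for data that are not isotropic, and there the proof of (1) does not apply. The acceptance probability depends on which subspace has been learned. That subspace is in turn biased by all earlier decisions of the algorithm.

In this paper, we analyze the unmodified algorithm on i.i.d. centered elliptical inputs with an arbitrary positive definite shape matrix. We obtain:

1. a high-probability bound on the acceptance probability that holds at all times and does not depend on the distribution;
2. an exact comparison with the isotropic case for the GS process without selection;
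3. a tail bound on the final dimension for every threshold function;
4. for the default threshold and $N\ge2d$ inputs, the worst-case final dimension up to $O(\sqrt d)$.

The last result confirms the suggestion of Zhu et al. within the elliptical class, up to that error.

Section 2 reviews earlier work, and Section 3 describes the algorithm and the data model. The results are stated in Section 4 and evaluated in Section 5. Section 6 concludes, and the appendices contain the proofs.

## 2. Related work

Residual tests are common in online learning. Engel, Mannor, and Meir (2004) used approximate linear dependence to keep a kernel dictionary finite. Bhaskara, Lattanzi, Vassilvitskii, and Zadimoghaddam (2019) sampled by residuals for online low-rank approximation. These works use different rules and do not address the probability in (1).

For isotropic data, the squared sine of the angle to a fixed subspace has a beta distribution. Frankl and Maehara (1990) and Dasgupta and Gupta (2003) studied its tails. Replacing (1) by the exact beta tail is therefore classical in the isotropic case, and we use that tail as our benchmark.

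For general covariance, the closest results concern randomized low-rank approximation. Witten and Candès (2015) used monotonicity in the singular values to identify worst cases. Dereziński, Liang, Liao, and Mahoney (2020) approximated the expected residual projection. Wang and Townsend (2026) studied the largest principal angle to a target subspace. Epperly and Webber (2026) proved sharp mean-squared error bounds. The simplest case of their bound says that, for Gaussian samples with fixed total variance, the mean squared residual is largest under isotropy.

In those works the subspace is spanned by unselected samples. We need tail probabilities of a self-normalized residual against an adaptively selected subspace, and we know of no earlier bound of this kind for general covariance.

Our proofs use three known tools. These are the angular Gaussian density (Tyler, 1987), the Dixon–Anderson density of a random compression (Forrester & Rains, 2005), and the FKG inequality (Fortuin, Kasteleyn, & Ginibre, 1971; Karlin & Rinott, 1980). It is also known that a Vandermonde factor makes eigenvalues positively associated; see, for example, Baslingker, Krishnapur, and Madiman (2024). We use this association to control the selection bias of IOCA.

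## 3. Incremental orthogonal component analysis

### 3.1. Adaptive threshold policy

Let $d\ge2$, and let $f:[0,1]\to[0,1]$ be strictly increasing. The default choice is $f(\omega)=\omega$. We write $P_V$ for the orthogonal projection onto $V$, and $V+x$ for the span of $V$ and $x$. Arithmetic is exact and logarithms are natural.

**Algorithm 1** (Zhu et al., 2017). Start with $S_0=\{0\}$ and write $K_t=\dim S_t$. For $t=1,2,\dots$:

1. Set $L_t=\max_{s\le t}\|x_s\|$ and $r_t=x_t-P_{S_{t-1}}x_t$.
2. If $\|r_t\|\ge f(K_{t-1}/d)L_t$, accept $x_t$ and set $S_t=S_{t-1}+x_t$. Otherwise set $S_t=S_{t-1}$.

The first input is always accepted. Let $\mathcal F_t$ be generated by $x_1,\dots,x_t$, and put

$$p_t=\Pr[x_{t+1}\text{ is accepted}\mid\mathcal F_t].$$

### 3.2. Data model

We call the stream *elliptical* if its inputs are i.i.d. copies of

$$x=\xi\,\Sigma^{1/2}\theta.$$

Here $\Sigma$ is positive definite, $\theta$ is uniform on the unit sphere, and $\xi>0$ is independent of $\theta$. The class includes all nondegenerate centered Gaussian and multivariate $t$ distributions. The setting of (1) is the case where $\Sigma$ is a multiple of the identity.

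### 3.3. Linear independence measure

For $1\le k\le d-1$, put $\alpha_k=f(k/d)^2$ and $\tau_k=(1-\alpha_k)/\alpha_k$. Define

$$T(V,x)=\frac{\|P_Vx\|^2}{\|x-P_Vx\|^2}.$$

Since $L_t\ge\|x_t\|$, an input accepted against a $k$-dimensional subspace $V$ satisfies $T(V,x)\le\tau_k$.

For isotropic data, $T(V,x)$ is distributed as a ratio $\chi_k^2/\chi^2_{d-k}$ of independent variables. Its distribution function is

$$F_k(\tau)=\frac1{B(\frac k2,\frac{d-k}2)}\int_0^\tau s^{k/2-1}(1+s)^{-d/2}\,ds.\tag{2}$$

Thus $\beta_k=F_k(\tau_k)$ is the exact acceptance probability for uniform inputs on the unit sphere. Both $F_k(\tau)$ and $\beta_k$ are nonincreasing in $k$.

Let $D(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. For $1-k/d\le\alpha<1$, it is known that

$$F_k\Big(\frac{1-\alpha}{\alpha}\Big)\le e^{-\frac d2D(1-k/d\,\|\,\alpha)}\le e^{-(k-d+\alpha d)^2/(4k)};\tag{3}$$

see Dasgupta and Gupta (2003, Lemma 2.2) and Zhu et al. (2017, Eq. (A.5)). For the default threshold, this gives

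$$\beta_k\le e^{-dI(k/d)}\quad(k\ge\varphi d),\qquad I(\kappa)=\tfrac12D(1-\kappa\,\|\,\kappa^2).\tag{4}$$

Differentiation gives $I(\varphi)=I'(\varphi)=0$, $I''(\varphi)=5/(2\varphi^3)$, and

$$2I''(\kappa)=\frac3\kappa+\frac2{\kappa^2}+\frac2{1-\kappa}+\frac1{(1-\kappa)^2}-\frac1{1+\kappa}-\frac1{(1+\kappa)^2}\ge16$$

on $[\varphi,1)$. On this interval $I$ is therefore convex, increases from $0$ to $\infty$, and satisfies

$$I(\kappa)\ge4(\kappa-\varphi)^2.\tag{5}$$

## 4. Analysis

### 4.1. Analysis on the acceptance probability

We first extend the isotropic bound to every shape matrix.

**Theorem 4.1.** *Assume that the stream is elliptical. Let $0<\delta<1$ and $\Lambda_t=t^2(3/\delta)^5$. With probability at least $1-\delta$, simultaneously for all $t\ge1$ with $k=K_t\le d-1$,*

$$p_t\le F_k\big(\tau_k\Lambda_t^{2/k}\big).\tag{6}$$

*If $\Sigma$ is a multiple of the identity, then (6) holds almost surely with $\Lambda_t$ replaced by $1$. In that form it is an equality for uniform inputs on the sphere.*

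Appendix A contains the proof. By (3), the isotropic part of the theorem implies (1).

For general $\Sigma$, an exceptional event is unavoidable. Consider Gaussian data with $d-k$ very large variances. With positive probability, the first $k$ inputs are accepted and nearly span the other $k$ directions. The next input is then accepted with probability close to one.

For the default threshold, the cost of anisotropy is a lag of logarithmically many components.

**Corollary 4.1.** *Assume that the stream is elliptical and $f(\omega)=\omega$. Put $s_t=\lceil2\log t+5\log(3/\delta)\rceil$. With probability at least $1-\delta$, for all $t$ with $s_t<K_t<d$,*

$$p_t\le\beta_{K_t-s_t}.$$

To see this, write $k=K_t$ and $s=s_t$. Since $\tau_j=(d^2-j^2)/j^2$,

$$\tau_{k-s}/\tau_k\ge\big(k/(k-s)\big)^2\ge e^{2s/k}\ge\Lambda_t^{2/k}.$$

The corollary now follows from (6) and $F_k\le F_{k-s}$.

When there is no selection and we average over the subspace, the comparison has no loss.

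**Proposition 4.1.** *Assume that the stream is elliptical, and let $V_j=\operatorname{span}\{x_1,\dots,x_j\}$. For every $J\subseteq\{1,\dots,d-1\}$ and all numbers $\sigma_j>0$,*

$$\Pr\big[T(V_j,x_{j+1})\le\sigma_j\text{ for all }j\in J\big]\le\prod_{j\in J}F_j(\sigma_j).$$

*Equality holds for isotropic data.*

This is proved in Appendix B.

### 4.2. Analysis on the target dimension

For exponentially long streams, the lag $s_t$ is of order $d$. We can reduce this loss by bounding several acceptances together, because the selection bias is then paid for only once.

**Theorem 4.2.** *Assume that the stream is elliptical. For positive integers $N,k,\ell$ with $k+\ell\le d$,*

$$\Pr[K_N\ge k+\ell]\le3\Bigg(N^2\binom N\ell\prod_{j=k}^{k+\ell-1}\beta_j\Bigg)^{1/5}.\tag{7}$$

The proof is in Appendix B. For the default threshold, (7) locates the worst case.

**Theorem 4.3.** *Let $f(\omega)=\omega$ and $N\ge2d$. Define the real number $k^*\in(\varphi d,d)$ by*

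$$d\,I(k^*/d)=\log(N/\sqrt d).$$

*(i) For every elliptical stream,*

$$\Pr\big[K_N\ge k^*+4\sqrt d+2\big]\le3d/N^2.$$

*(ii) For uniform inputs on the sphere, $\Pr[K_N\ge k^*-\sqrt d-1]\to1$ as $d\to\infty$, uniformly in $N\ge2d$.*

Appendix C contains the proof. Expanding $I$ at $\varphi$, and using continuity of its inverse, gives the following corollary.

**Corollary 4.2.** *Let $f(\omega)=\omega$, $d\to\infty$ and $N=N(d)\ge2d$. For every sequence of elliptical streams, the following bounds hold with probability tending to one.*

*(i) If $\log N=o(d)$, then*

$$K_N\le\varphi d+\Big(2\sqrt{\varphi^3/5}+o(1)\Big)\sqrt{d\log(N/\sqrt d)}.$$

*(ii) If $(\log N)/d\to y\in(0,\infty)$, then $K_N\le(\kappa+o(1))d$, where $\kappa>\varphi$ solves $I(\kappa)=y$.*

*Uniform inputs on the sphere attain both bounds.*

Thus the golden ratio is the limiting worst-case compression ratio for elliptical streams exactly when $\log N=o(d)$.

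Some assumption on the distribution is necessary. Inputs drawn uniformly from the signed coordinate vectors have zero mean and scalar covariance. Yet IOCA accepts every new axis and reaches dimension $d$ after about $d\log d$ inputs.

## 5. Numerical examples

We evaluate the bounds for $f(\omega)=\omega$. No new simulations are reported.

For $d=5000$ and $k=3500$, Zhu et al. (2017) obtained the bound $1.01\times10^{-28}$ for isotropic data. Take $t\le10^9$ and $\delta=10^{-6}$ in Theorem 4.1. The shifted threshold corresponds to $\alpha\ge0.4734$ in (3). Outside an event of probability $10^{-6}$, we therefore have $p_t<10^{-67}$ whenever $K_t=3500$, for every elliptical stream.

Next take $d=5000$, $N=10^9$, $k=3250$ and $\ell=50$. By (4), $\beta_j\le e^{-27.4}$ for $j\ge3250$. Theorem 4.2 then gives $\Pr[K_N\ge0.66d]<10^{-37}$ for every elliptical stream.

For standard Gaussian inputs and $N=10^5$, Zhu et al. reported mean dimensions $1259.1$ at $d=2000$ and $3124.9$ at $d=5000$. The corresponding values of $k^*$ are about $1290$ and $3173$. Gaussian inputs face a stricter test than inputs on the sphere, because $L_t$ exceeds their typical norm.

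## 6. Conclusion

We have extended the acceptance bound for IOCA from isotropic data to all nondegenerate centered elliptical data. For the default threshold and $N\ge2d$, the uniform distribution on the sphere is the worst case in this class, up to $O(\sqrt d)$ components.

Several questions remain. We do not know whether the factor $t^2$ in Theorem 4.1 is necessary, or whether the error in Theorem 4.3 can be reduced. Our model also excludes nonzero means and anisotropic inputs that are rescaled to unit length.

## Appendix A. Proof of Theorem 4.1

We first bound $p_t$ through a potential $\Psi(S_t)$. This potential is a martingale when every input is accepted. We then show that selection raises its expectation only through inputs that set a new record for the norm.

For a symmetric operator $M$, write $M|U$ for its compression to a subspace $U$. We use two standard facts.

First, for invertible $M$ and a unit vector $u$,

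$$\det(M|u^\perp)=\det M\cdot u^\top M^{-1}u.\tag{A.1}$$

Second, let $M$ be positive definite of order $n$, and let $u$ be uniform on the sphere. Then $M^{1/2}u/\|M^{1/2}u\|$ has density

$$v\mapsto(\det M)^{-1/2}(v^\top M^{-1}v)^{-n/2}\tag{A.2}$$

with respect to the uniform probability measure (Tyler, 1987).

For a subspace $V$ of dimension $k$, define

$$\tilde V=\Sigma^{-1/2}V,\qquad A_V=\Sigma^{-1}|\tilde V^\perp,\qquad\Delta(V)=\det(\Sigma|\tilde V)=\det\Sigma\,\det A_V.$$

The last equality is Jacobi's complementary minor identity. Empty determinants equal one.

Suppose $k<d$, and let $x$ be a fresh input. Split $g=\Sigma^{-1/2}x$ as $g_\parallel+g_\perp$ along $\tilde V\oplus\tilde V^\perp$. The direction $u=g_\perp/\|g_\perp\|$ is uniform in $\tilde V^\perp$ and independent of $\|g_\perp\|$. Put

$$\rho=u^\top A_V^{-1}u,\qquad z(V,V+x)=\rho^{k/2}\Delta(V)^{-1/2},\qquad\Psi(V)=\mathbb E\,z(V,V+x).$$

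Since $V^\perp=\Sigma^{-1/2}\tilde V^\perp$,

$$\|x-P_Vx\|^2=\max_{0\ne e\in\tilde V^\perp}\frac{(g^\top e)^2}{e^\top\Sigma^{-1}e}=\rho\|g_\perp\|^2.\tag{A.3}$$

Also $A_{V+x}=A_V|u^\perp$, so (A.1) gives $\Delta(V+x)=\rho\,\Delta(V)$.

**Lemma A.1.** *Let $1\le k\le d-1$, $\dim V=k$ and $\tau>0$. Then*

$$\Pr[T(V,x)\le\tau\mid V+x]\le F_k\big(\tau\,z(V,V+x)^{2/k}\big).$$

*Moreover, $z\mapsto F_k(\tau z^{2/k})$ is increasing and concave.*

**Proof.** The statement involves only the direction of $x$, so we may take $g$ to be standard Gaussian. Condition on $g_\perp$. Then

$$P_Vx=\Sigma^{1/2}g_\parallel+P_V\Sigma^{1/2}g_\perp,$$

and the second term is fixed. The map $\Sigma^{1/2}:\tilde V\to V$ multiplies volume by $\Delta(V)^{1/2}$. By (A.3), the event $T(V,x)\le\tau$ confines $g_\parallel$ to an ellipsoid with the volume of a ball of squared radius

$$\tau\rho\|g_\perp\|^2\Delta(V)^{-1/k}=\tau z^{2/k}\|g_\perp\|^2.$$

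The Gaussian density is radially decreasing, so the centered ball has the largest measure among sets of that volume. Now average over $\|g_\perp\|^2\sim\chi^2_{d-k}$. This proves the bound conditionally on $u$, and hence conditionally on $V+x$.

By (2), the derivative of $F_k(\tau z^{2/k})$ in $z$ is a positive constant times $(1+\tau z^{2/k})^{-d/2}$. This is positive and decreasing. $\square$

Let $V_0\subset\dots\subset V_d$ be the spans of successive i.i.d. inputs without selection, and put $z_j=z(V_j,V_{j+1})$. The subspaces $\tilde V_j$ form a uniformly random flag. Conditioning on $V_k=V$ means extending $V$ by fresh inputs.

**Lemma A.2.** *For $0\le k\le d-1$,*

$$\mathbb E[z_k\mid V_{k+1},\dots,V_d]=1,\qquad\mathbb E[z_{d-1}\mid V_k=V]=\Psi(V).$$

**Proof.** Given $V_{k+1},\dots,V_d$, the subspace $\tilde V_k$ is a uniform hyperplane in $\tilde V_{k+1}$. Let $u$ be its unit normal, and let $M=\Sigma|\tilde V_{k+1}$. By (A.1),

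$$\Delta(V_k)=\det M\cdot u^\top M^{-1}u,\qquad\rho=\frac{\Delta(V_{k+1})}{\Delta(V_k)}=\frac1{u^\top M^{-1}u}.$$

Hence $z_k=(\det M)^{-1/2}(u^\top M^{-1}u)^{-(k+1)/2}$. Its mean is one by (A.2).

Given $V_k=V$, the unit normal $e$ of $\tilde V_{d-1}$ is uniform in $\tilde V^\perp$, and

$$z_{d-1}=(\det\Sigma)^{-1/2}(e^\top A_Ve)^{-d/2}.$$

The vector $v=A_V^{1/2}e/\|A_V^{1/2}e\|$ satisfies $v^\top A_V^{-1}v=1/(e^\top A_Ve)$. Applying (A.2) in dimension $d-k$ gives

$$\mathbb E[z_{d-1}\mid V_k=V]=(\det\Sigma\det A_V)^{-1/2}\,\mathbb E(u^\top A_V^{-1}u)^{k/2}=\Psi(V),$$

where $u$ is now uniform in $\tilde V^\perp$. $\square$

**Lemma A.3.** *Let $A$ be positive definite of order $m\ge2$. Let $u$ be uniform on the sphere, and let $\mu_1\le\dots\le\mu_{m-1}$ be the eigenvalues of $A|u^\perp$. Suppose $w$ is continuous and nondecreasing, and $\eta$ is continuous and nonincreasing in each coordinate. Then*

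$$\mathbb E\big[w(u^\top A^{-1}u)\,\eta(\mu)\big]\le\mathbb E\,w(u^\top A^{-1}u)\cdot\mathbb E\,\eta(\mu).$$

**Proof.** By rotation invariance and continuity, assume $A=\operatorname{diag}(a_1,\dots,a_m)$ with $a_1<\dots<a_m$. We recall the derivation of the Dixon–Anderson density. Applying (A.1) to scalar shifts of $A$ gives the polynomial identity

$$\prod_j(\mu_j-s)=\sum_iu_i^2\prod_{l\ne i}(a_l-s).$$

It defines a bijection from the open simplex of values $(u_i^2)$ to the box $\prod_j(a_j,a_{j+1})$. The inverse is

$$u_i^2=\frac{\prod_j(\mu_j-a_i)}{\prod_{l\ne i}(a_l-a_i)}.$$

The coefficients of the polynomial are an injective affine function of $(u_i^2)$. The Jacobian from roots to coefficients is the Vandermonde determinant. Since $(u_i^2)$ has density proportional to $\prod_i(u_i^2)^{-1/2}$, the density of $\mu$ on the box is

$$\pi(\mu)\propto\prod_{i<j}(\mu_j-\mu_i)\prod_{i,j}|\mu_j-a_i|^{-1/2}.$$

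For $i\ne j$, we have $\partial_i\partial_j\log\pi=(\mu_j-\mu_i)^{-2}>0$. Hence

$$\pi(\mu\vee\mu')\,\pi(\mu\wedge\mu')\ge\pi(\mu)\,\pi(\mu').$$

The FKG inequality states that, under a density with this property on a product of intervals, bounded nondecreasing functions have nonnegative covariance (Karlin & Rinott, 1980). By (A.1), $u^\top A^{-1}u=\prod_j\mu_j/\det A$, which increases in each $\mu_j$. Apply the inequality to $w(\prod_j\mu_j/\det A)$ and $-\eta(\mu)$. $\square$

We now return to IOCA. Put $W_0=W_1=1$, and for $t\ge2$ define

$$q_t=\Pr\big[\|x_t\|>L_{t-1}\mid\mathcal F_{t-1}\big],\qquad W_t=\prod_{s=2}^t(1+q_s).$$

**Lemma A.4.** *Fix $1\le k\le d-1$. Let $H=H(z_k,\dots,z_{d-1})$ be nonnegative, continuous and nondecreasing in each argument. For $\dim V=j\le k$, put $h(V)=\mathbb E[H\mid V_j=V]$. Let $\nu=\inf\{t:K_t=k\}$. Then*

$$h(S_{t\wedge\nu})/W_{t\wedge\nu}$$

*is a nonnegative supermartingale with initial value $\mathbb EH$.*

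**Proof.** We first describe $h(V)$ as a function of $A=A_V$. Take a uniformly random orthonormal basis $u_j,\dots,u_{d-1}$ of the space on which $A$ acts. Put $A_i=A|\operatorname{span}\{u_i,\dots,u_{d-1}\}$. Given $V_j=V$, the variables $z_i$ with $i\ge j$ have the joint law of

$$(u_i^\top A_i^{-1}u_i)^{i/2}(\det\Sigma\det A_i)^{-1/2}.$$

With the constant $\det\Sigma$ held fixed, these expressions are defined for every positive definite $A$. They are continuous and nonincreasing in the positive semidefinite order. By rotation invariance, $h(V)$ is therefore a continuous function of the eigenvalues of $A_V$, nonincreasing in each. Also $\mathbb Eh(V+x)=h(V)$ when $j<k$.

The first input is always accepted, so the first step preserves the mean. Now let $2\le t\le\nu$ and condition on $\mathcal F_{t-1}$. Write $V=S_{t-1}$ and $j=\dim V$, so that $1\le j<k$. Consider the event

$$G=\{\|r_t\|^2\ge\alpha_jL_{t-1}^2\}.$$

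By (A.3), its probability given $u$ is

$$w(\rho)=\Pr\big[\|g_\perp\|^2\ge\alpha_jL_{t-1}^2/\rho\big].$$

This function is nondecreasing. It is continuous because $\|g_\perp\|^2$ is $\xi^2$ times an independent beta variable, and so has no atoms. Lemma A.3, applied to $A_V$, gives

$$\mathbb E[h(V+x_t)\mathbf 1_G]\le h(V)\Pr[G].$$

Acceptance implies $G$. If $G$ occurs and $x_t$ is rejected, then $\|x_t\|>L_{t-1}$. Hence

$$h(S_t)\le h(V+x_t)\mathbf 1_G+h(V)\big(\mathbf 1_{G^c}+\mathbf 1_{\{\|x_t\|>L_{t-1}\}}\big).$$

It follows that $\mathbb E[h(S_t)\mid\mathcal F_{t-1}]\le(1+q_t)h(S_{t-1})$. Since $W_t$ is $\mathcal F_{t-1}$-measurable, the lemma follows. $\square$

We next use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $y$ with probability at most $1/y$.

**Lemma A.5.** *For every $y>0$, with probability at least $1-2/y$, we have $W_t\le t^2y^4$ for all $t\ge1$.*

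**Proof.** Let $R_t$ count the indices $2\le s\le t$ with $\|x_s\|>L_{s-1}$. Then

$$Y_t=2^{-R_t}\prod_{s=2}^t(1-q_s/2)^{-1}$$

is a martingale with $Y_1=1$.

Break ties between norms using independent uniform labels, and let $R'_t\ge R_t$ be the resulting count of records. The record indicators are independent, with means $1/s$ (Rényi, 1962). Thus $Z_t=2^{R'_t+1}/(t+1)$ is a martingale in its own filtration, with $Z_1=1$.

Since $(1+q)(1-q/2)^2\le1$ on $[0,1]$,

$$W_t\le(2^{R_t}Y_t)^2\le(tY_tZ_t)^2.$$

Apply Ville's inequality to $Y$ and to $Z$. $\square$

**Proof of Theorem 4.1.** Lemma A.1 and Jensen's inequality give, whenever $k=K_t\le d-1$,

$$p_t\le F_k\big(\tau_k\Psi(S_t)^{2/k}\big).\tag{A.4}$$

Use Lemma A.4 at level $d-1$ with $H=z_{d-1}$. By Lemma A.2, $h=\Psi$ and $\mathbb EH=1$. Whenever $K_t\le d-1$, we have $S_t=S_{t\wedge\nu}$.

Take $y=3/\delta$. By Ville's inequality and Lemma A.5, with probability at least $1-\delta$,

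$$\Psi(S_t)\le yW_t\le t^2y^5=\Lambda_t$$

at all these times. Substituting in (A.4) proves (6).

If $\Sigma$ is $\sigma$ times the identity, then $\rho=\sigma$ and $\Delta(V)=\sigma^k$, so $\Psi\equiv1$. Equality on the sphere was noted in Section 3.3. $\square$

## Appendix B. Proofs of Proposition 4.1 and Theorem 4.2

**Proof of Proposition 4.1.** Assume $J$ is nonempty, and put

$$H=\prod_{j\in J}F_j\big(\sigma_jz_j^{2/j}\big).$$

Suppose $\dim V=i\le\min J$, and extend $V$ by fresh inputs. Given $V_{j+1}$, the tests after step $j$ are independent of the earlier inputs. Applying Lemma A.1 from the last test to the first therefore gives

$$\Pr\big[T(V_j,x_{j+1})\le\sigma_j\text{ for all }j\in J\mid V_i=V\big]\le\mathbb E[H\mid V_i=V].\tag{B.1}$$

Now let $j=\min J$ and condition on $V_{j+1},\dots,V_d$. Every factor of $H$ except the $j$th is then fixed. By concavity and the first identity of Lemma A.2, the $j$th factor has conditional mean at most $F_j(\sigma_j)$. Repeating this for the remaining indices in increasing order yields

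$$\mathbb EH\le\prod_{j\in J}F_j(\sigma_j).\tag{B.2}$$

The inequality follows from (B.1) with $V=\{0\}$. For isotropic data, each test has conditional probability exactly $F_j(\sigma_j)$ given the earlier inputs, which gives equality. $\square$

**Proof of Theorem 4.2.** We may assume $N\ge\ell$. Take $J=\{k,\dots,k+\ell-1\}$ and $\sigma_j=\tau_j$ above. Let $h$ and $\nu$ be as in Lemma A.4, and put

$$X=\binom N\ell\prod_{j\in J}\beta_j.$$

If $K_N\ge k+\ell$, then $\nu\le N$. Moreover, some $\ell$ of the inputs at times $\nu+1,\dots,N$ successively pass the tests $T\le\tau_j$, $j\in J$, starting from $S_\nu$. The inputs after $\nu$ are i.i.d. and independent of $\mathcal F_\nu$. On $\{\nu\le N\}$, a union bound and (B.1) give

$$\Pr[K_N\ge k+\ell\mid\mathcal F_\nu]\le\binom N\ell h(S_\nu).$$

By Lemma A.4 and (B.2),

$$\mathbb E\big[h(S_\nu)W_\nu^{-1}\mathbf 1_{\{\nu\le N\}}\big]\le\prod_{j\in J}\beta_j.$$

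Split according to whether $W_\nu\le N^2y^4$. Lemma A.5 gives

$$\Pr[K_N\ge k+\ell]\le\frac2y+N^2y^4X.$$

Choosing $y=(N^2X)^{-1/5}$ proves (7). $\square$

## Appendix C. Proof of Theorem 4.3

Put $\lambda=\log(N/\sqrt d)$. Then $\lambda\ge\frac12\log d$, so $N^2=de^{2\lambda}\le e^{4\lambda}$.

**Proof of (i).** Take $k=\lceil k^*\rceil$ and $\ell=\lceil4\sqrt d\rceil$. It suffices to bound $\Pr[K_N\ge k+\ell]$, and we may assume $k+\ell\le d$.

Since $I$ is convex, $I(\varphi)=0$ and $k^*-\varphi d\le\varphi^2d$, for $k\le j<d$ we have

$$dI(j/d)\ge\lambda\,\frac{j-\varphi d}{k^*-\varphi d}\ge\lambda\Big(1+\frac{j-k}{\varphi^2d}\Big).$$

Using (4) and $\ell(\ell-1)\ge12d$,

$$\prod_{j=k}^{k+\ell-1}\beta_j\le\exp\Big(-\ell\lambda-\frac{\lambda\ell(\ell-1)}{2\varphi^2d}\Big)\le e^{-\ell\lambda-15\lambda}.$$

Also $\binom N\ell\le(eN/\ell)^\ell\le e^{\ell\lambda}$. Theorem 4.2 therefore bounds the probability by $3e^{-11\lambda/5}\le3e^{-2\lambda}=3d/N^2$. $\square$

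**Proof of (ii).** Throughout, $c$ and $C$ are positive absolute constants, and $d$ is large.

We first bound $\beta_j$ from below for $\kappa=j/d\in[\varphi,1)$. Substituting $s=e^v$ in (2) gives the integrand $e^{\psi(v)}$, where

$$\psi(v)=\tfrac j2v-\tfrac d2\log(1+e^v).$$

We have $\psi''\ge-d/8$. At $v_0=\log\tau_j$, inequality (5) gives

$$0\le\psi'(v_0)=\tfrac d2(\kappa^2+\kappa-1)\le\tfrac{3d}2(\kappa-\varphi)\le d\sqrt{I(\kappa)}.$$

Stirling's formula gives

$$\frac{e^{\psi(v_0)}}{B(\frac j2,\frac{d-j}2)}\ge c\sqrt{d(1-\kappa)}\,e^{-dI(\kappa)}.$$

Integrating over $[v_0-d^{-1/2},v_0]$, we obtain

$$\beta_j\ge c\sqrt{1-\kappa}\,\exp\Big(-dI(\kappa)-\sqrt{dI(\kappa)}\Big).\tag{C.1}$$

Now take $k=\lfloor k^*-\sqrt d\rfloor$. The expansion of $I$ at $\varphi$ and inequality (5) give

$$c\sqrt{d\log d}\le k^*-\varphi d\le\tfrac12\sqrt{d\lambda}.$$

Thus $k>\varphi d$, and convexity gives

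$$dI(k/d)\le\lambda\Big(1-\frac{\sqrt d}{k^*-\varphi d}\Big)\le\lambda-2\sqrt\lambda.$$

We also have $1-k/d\ge c/\lambda$. This is clear if $k\le0.9d$. Otherwise it follows from $\lambda\ge dI(0.9)$ and $1-k/d\ge1/d$. Hence (C.1) gives

$$\beta_k^{-1}\le C\sqrt\lambda\,e^{\lambda-\sqrt\lambda}.$$

On the sphere, the waiting time at dimension $j$ is geometric with parameter $\beta_j$. The expected number of rejections before dimension $k$ is reached is therefore

$$\sum_{j=1}^{k-1}(\beta_j^{-1}-1).$$

By monotonicity of $\beta_j$, the terms with $j>\varphi d$ contribute at most

$$\tfrac12\sqrt{d\lambda}\,\beta_k^{-1}\le CN\lambda e^{-\sqrt\lambda}.$$

For $j\le\varphi d$, (C.1) gives $\beta_j\ge\beta_{\lceil\varphi d\rceil}\ge c$. The squared residual is a beta variable with mean $1-j/d$ and variance at most $1/(2d)$. Its mean exceeds the threshold $(j/d)^2$ by at least $\varphi-j/d$. Chebyshev's inequality gives

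$$1-\beta_j\le\min\{1,\ d/(\varphi d-j)^2\}.$$

These terms therefore contribute $O(\sqrt d)$.

Since $\lambda\ge\frac12\log d$, the expected number of rejections is $o(N)$, uniformly in $N\ge2d$. The event $K_N<k$ requires more than $N-k\ge N/2$ rejections. By Markov's inequality, its probability tends to zero. $\square$
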